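\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Corridor Geometry from a Single Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A corridor is a region of a loss surface in which the gradient flow moves along straight lines at constant speed. Dherin and Rosca showed that a region is a corridor if and only if gradient descent agrees there with the gradient flow at \emph{every} learning rate. We show that \emph{one} learning rate $h$, of any size, is enough when the flow does not leave the region. If the flow leaves after time $T$, at least a fixed multiple of $h$, we prove that the gradient $g$ and the Hessian $H$ satisfy $h\|Hg\|\le Ce^{-\gamma T/h}\|g\|$. The constant $C$ is independent of the loss and of the dimension, and the exponent $\gamma=2.0888\ldots$ is optimal. It follows that for any non-affine analytic loss on $\R^n$ and any learning rate, the first step of gradient descent misses the flow from almost every initialization. We also show that two distinct learning rates $a$ and $b$ force straight lines within the optimal time $a+b$, and we find the sharp lower bound on the Hessian under which approximate agreement forces an approximate corridor.
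\end{abstract}

\section{Introduction}

Gradient descent (GD) is often analyzed through the gradient flow (GF), and the drift between the two is a source of implicit regularization and of instability in training \cite{barrett,rosca}. Elkabetz and Cohen \cite{elkabetz} bound this drift from above using the smallest eigenvalue of the loss Hessian $H$. Rosca et al.\ \cite{rosca} show that it disappears where $Hg=0$, with $g$ the loss gradient. Dherin and Rosca \cite[Theorems 2.11 and 3.1]{dherin} call such regions \emph{corridors}, identify them as the regions where the GF runs along lines at constant speed, and prove a converse: if GD agrees with the GF for all learning rates $h$, then the region is a corridor. Their converse comes from a Taylor expansion at $h=0$, so it needs agreement at arbitrarily small learning rates. The classification by Rivertz \cite{rivertz} of the equations solved exactly by the improved Euler method likewise concerns all step sizes. These results leave open whether a loss could be far from a corridor and still have no drift at the one learning rate actually in use.

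Our main contribution is to \emph{characterize corridors by agreement at a single, arbitrary learning rate, with an optimal estimate that holds in every dimension}. A region that the GF does not leave is a corridor if and only if GD agrees with the GF on it for one $h$. In a general region, the ratio $h\|Hg\|/\|g\|$ is exponentially small in the number of steps that remain before the exit (Theorem~\ref{thm:main}). No bound on the size of the loss, its gradient or its Hessian enters the estimate. The statement is false for general vector fields, and it is false along a single GF trajectory. Its proof uses the symmetry of the Hessian to show that gradients two steps apart never form an obtuse angle. We complement it with two results that do hold along single trajectories: one for two learning rates (Theorem~\ref{thm:two}), and one for approximate agreement (Theorem~\ref{thm:approx}).

On a connected region, $Hg=0$ is the eikonal equation $\|g\|=\mathrm{const}$. Its differentiable solutions have locally Lipschitz gradients, and they are affine if they are defined on all of $\R^n$. This goes back to Caffarelli and Crandall \cite{caffarelli}; see Ignat \cite{ignat} for a short proof of the regularity and L\^e and Tapia-Garc\'ia \cite{le} for Banach spaces. Those works assume the equation, whereas our task is to derive it. The idea that gradient structure of a flow map forces Hessians to commute along trajectories appears in the omni-potential flows of Frisch et al.\ \cite{frisch}, where the map between \emph{any} two times is a gradient. Charles and Rush \cite{charles} study the related question of when iterates of a gradient field are gradients. We use the commutation idea with only one time lag available.

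\section{Exact regions}

This section defines exactness at a given learning rate and proves that it characterizes corridors. Let $U\subset\R^n$ be open and let $E:U\to\R$ be a loss whose gradient $g=\nabla E$ is locally Lipschitz. This covers all $C^2$ losses. We write $\theta(t)=\phi_t(\theta)$ for the solution of the GF $\dot\theta=-g(\theta)$ starting at $\theta$. Its maximal forward interval of existence in $U$ is $[0,T(\theta))$, and we call $T(\theta)\in(0,\infty]$ the exit time. As in \cite{dherin}, $U$ is a \textbf{corridor} if every GF solution in $U$ has the form $\theta(t)=\theta(0)-tg(\theta(0))$. At points where the Hessian does not exist, $Hg$ stands for $-\frac{d}{dt}g(\theta(t))$ at $t=0$. This derivative exists wherever we use it, by \eqref{eq:mean} below.

\begin{definition}
Let $h>0$. The region $U$ is \textbf{$h$-exact} if every GF solution $\theta:[0,h]\to U$ satisfies
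\[
\theta(h)=\theta(0)-hg(\theta(0)).
\]
\end{definition}

Equivalently, the GD iterates with learning rate $h$ satisfy $\theta_k=\theta(kh)$ until the exit time, for every initialization in $U$. A corridor is $h$-exact for every $h$. The converse is governed by the number
\[
\gamma=\min\{\re z:\ z\in\C\setminus\{0\},\ e^z=1+z\}.
\]
We fix a root $z_1$ attaining the minimum. Numerically $z_1\approx 2.0888+7.4615\,i$, but the proofs use only that $\gamma>2$, which is shown in Appendix~\ref{app:renewal}. We begin with examples that show what a converse can and cannot say. In all of them $h=1$.

\subsection{Examples of exact regions}

\begin{example}[Rippled slopes]\label{ex:ripple}
Both $x(t)=t$ and $x(t)=e^{z_1t}$ solve $x(t+1)=x(t)+\dot x(t)$. Given $T>0$, so does
\[
\theta(t)=t+\tfrac12e^{-\gamma T}\re\big(e^{z_1t}/z_1\big),\qquad t<T.
\]
Since $\frac12\le\dot\theta\le\frac32$, this curve parametrizes an open half-line $U$, and $E'(\theta(t))=-\dot\theta(t)$ defines an analytic loss for which $U$ is $1$-exact. The point $\theta(0)$ has exit time $T$, and at that point
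\[
|Hg|=|\ddot\theta(0)|=\tfrac\gamma2e^{-\gamma T}\ge\tfrac23e^{-\gamma T}|g|.
\]
Thus an exact region with finite exit times need not be a corridor. Adding variables on which $E$ does not depend gives the same example in every dimension.
\end{example}

\begin{example}[Non-gradient counter-example]\label{ex:spiral}
For the equation $\dot\theta=z_1\theta$ on $\C=\R^2$, the Euler step $(1+z_1)\theta$ equals the time-one map $e^{z_1}\theta$ everywhere. The solutions exist for all time, and they are spirals. So any proof must use that the vector field is a gradient.
\end{example}

\begin{example}[Every second step]
Let $E(\theta)=\lambda\theta^2/2$, where $\lambda\approx1.278$ solves $\lambda-1=e^{-\lambda}$. Then $\theta_{2k}=\theta(2k)$ for all $k$ and all initializations, although $\R$ is not a corridor. So agreement at every second step is not enough.
\end{example}

\subsection{Characterizing corridors: one learning rate suffices}

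Three lemmas prepare for Theorem~\ref{thm:main}. Replacing $E$ by $hE$ divides time by $h$, so we take $h=1$ in the proofs. The letter $C$ denotes absolute constants that may change from line to line. If $U$ is $1$-exact, the velocity $w(t)=\dot\theta(t)=-g(\theta(t))$ equals $\theta(t+1)-\theta(t)$. Hence
\begin{equation}\label{eq:mean}
w(t)=\int_t^{t+1}w(s)\,ds,\qquad \dot w(t)=w(t+1)-w(t),\qquad 0\le t<T(\theta)-1.
\end{equation}
The first lemma is the only place where we use the gradient structure or compare neighboring trajectories.

\begin{lemma}\label{lem:angle}
If $U$ is $1$-exact and $T(\theta)>2$, then $\langle g(\theta),g(\phi_2(\theta))\rangle\ge0$.
\end{lemma}

\begin{proof}
The maps $\phi_t$ are locally bi-Lipschitz. By the theorems of Rademacher and Fubini, almost every $\theta$ has the property that $g$ is differentiable at $\theta(t)$ for almost every $t$. Since $\{T>2\}$ is open and the inner product is continuous in $\theta$, it suffices to treat such $\theta$.

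The matrix $A(t)=-H(\theta(t))$ is then defined almost everywhere, symmetric and locally bounded. Let $J$ solve $\dot J=AJ$ with $J(0)=I$. It is invertible and locally Lipschitz, and $w(t)=J(t)w(0)$ because $\dot w=Aw$. For $v\in\R^n$, put $d_\epsilon(t)=(\phi_t(\theta+\epsilon v)-\phi_t(\theta))/\epsilon$. On compact time intervals these quotients stay bounded as $\epsilon\to0$. They satisfy $\dot d_\epsilon=Ad_\epsilon+r_\epsilon$, where $r_\epsilon$ is bounded and tends to $0$ wherever $A$ is defined. Dominated convergence and Gr\"onwall's inequality give $d_\epsilon(t)\to J(t)v$. Exactness along both trajectories gives $d_\epsilon(t+1)=d_\epsilon(t)+\dot d_\epsilon(t)$. In the limit we obtain
\[
S(t):=J(t+1)J(t)^{-1}=I+A(t)\qquad\text{for almost every }t\in[0,T(\theta)-1).
\]
The matrix $S(t)$ is invertible and locally Lipschitz on this whole interval. By continuity it is symmetric for every $t$.

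Differentiating the definition of $S$ gives, almost everywhere,
\[
\dot S(t)=A(t+1)S(t)-S(t)A(t)=A(t+1)S(t)-S(t)^2+S(t).
\]
So $A(t+1)S(t)$ is symmetric, which means that its two symmetric factors commute. This has two consequences. First, $\dot S(t)$ commutes with $S(t)$ for almost every $t<T(\theta)-1$. Second, $S(t+1)$ commutes with $S(t)$ for almost every $t<T(\theta)-2$, and hence for $t=0$ by continuity.

For $t\in[0,1]$, the eigenvalues of $S(t)$ stay in a compact subset of $\R\setminus\{0\}$. We can therefore fix one contour that encloses exactly the negative ones. The projection onto the negative eigenspaces, $P(t)=\frac1{2\pi i}\oint(z-S(t))^{-1}dz$, is Lipschitz on $[0,1]$, and almost everywhere
\[
\dot P=\frac1{2\pi i}\oint(z-S)^{-1}\dot S\,(z-S)^{-1}dz=\frac{\dot S}{2\pi i}\oint(z-S)^{-2}dz=0.
\]
Thus $P(0)=P(1)$. In a common orthonormal eigenbasis of $S(0)$ and $S(1)$, corresponding eigenvalues therefore have the same sign. It follows that $J(2)=S(1)S(0)$ is positive definite, and $\langle w(0),w(2)\rangle=\langle w(0),J(2)w(0)\rangle\ge0$.
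\end{proof}

This sign condition limits how fast the gradient can grow. The argument is a weighted energy estimate of Caccioppoli type. Write
\[
M(t)=\Big(\int_t^{t+2}\|w(s)\|^2ds\Big)^{1/2}.
\]

\begin{lemma}\label{lem:growth}
Let $U$ be $1$-exact. If $t\ge0$, $k\ge1$ and $t+k+4<T(\theta)$, then $M(t+k)\le Cke^{3k/2}M(t)$.
\end{lemma}

\begin{proof}
We may take $t=0$. Put $F=\|w\|^2$ and $D=d/ds$. By \eqref{eq:mean}, $F$ is $C^2$ on $[0,T(\theta)-2)$, and there
\begin{align*}
(D+2)F(s)&=2\langle w(s),w(s+1)\rangle,\\
(D+2)^2F(s)&=2F(s+1)+2\langle w(s),w(s+2)\rangle.
\end{align*}
The last inner product is nonnegative by Lemma~\ref{lem:angle}. Since $2e^3>40$, the function $f(s)=e^{-3s}F(s)$ satisfies
\begin{equation}\label{eq:diffineq}
(D+5)^2f(s)\ge40f(s+1).
\end{equation}
Let $m=k+2$. Fix a smooth function $\zeta\ge0$ that vanishes near $0$ and equals $1$ on $[1,\infty)$, and set $\chi(s)=\zeta(s)(m-s)^2$. Both $\chi$ and $\chi'$ vanish at $0$ and at $m$. We have $|(D-5)^2\chi|\le Cm^2$ on $[0,2]$, while on $[2,m]$
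\[
(D-5)^2\chi=2+20(m-s)+25(m-s)^2\le25(m+1-s)^2.
\]
Multiply \eqref{eq:diffineq} by $\chi$ and integrate by parts on $[0,m]$. This gives
\[
40\int_2^m(m+1-s)^2f\,ds\le\int_0^mf\,(D-5)^2\chi\,ds\le Cm^2\int_0^2f\,ds+25\int_2^m(m+1-s)^2f\,ds.
\]
Absorbing the last term, we get $\int_0^mf\le Cm^2M(0)^2$. Finally, $M(k)^2\le e^{3m}\int_0^mf$.
\end{proof}

The third lemma is classical renewal theory; Appendix~\ref{app:renewal} contains a proof. Let $u$ be the indicator function of $[0,1]$, and let $\rho=\sum_{j\ge1}u^{*j}$ be the sum of its convolution powers.

\begin{lemma}\label{lem:renewal}
We have $|\rho(s)-2|\le Ce^{-\gamma s}$ for $s\ge0$. Every continuous $w:[0,\tau]\to\R^n$ satisfies
\begin{equation}\label{eq:rep}
w(t)=q(t)+\int_t^\tau\rho(s-t)q(s)\,ds,\qquad\text{where}\quad q(t)=w(t)-\int_t^{\min(t+1,\tau)}w(s)\,ds.
\end{equation}
\end{lemma}

Lemma~\ref{lem:renewal} will show that the non-constant part of a solution of \eqref{eq:mean} grows at rate at least $\gamma>2$. Lemma~\ref{lem:growth} allows the whole solution a rate of only $3/2$. The gap between the two rates gives the main theorem.

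\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $N$ with the following property. Let $U\subset\R^n$ be open, let $E:U\to\R$ have a locally Lipschitz gradient, and suppose that $U$ is $h$-exact for one $h>0$. If $\theta\in U$ and $T$ is a real number with $Nh\le T\le T(\theta)$, then
\begin{equation}\label{eq:main}
h\|H(\theta)g(\theta)\|\le Ce^{-\gamma T/h}\|g(\theta)\|,
\end{equation}
and for $0\le t\le T-Nh$,
\begin{equation}\label{eq:line}
\|\phi_t(\theta)-(\theta-tg(\theta))\|\le Che^{-\gamma(T-t)/h}\|g(\theta)\|.
\end{equation}
The bound \eqref{eq:main} is optimal up to the value of $C$, for every $n$, $h$ and $T$.

In particular, a region on which $T(\theta)=\infty$ for all $\theta$ is a corridor if and only if it is $h$-exact for some $h>0$.
\end{theorem}

\begin{proof}
Take $h=1$. For $1\le\tau<T$, put $\bar w=2\int_{\tau-1}^\tau(\tau-s)w(s)\,ds$. Its derivative in $\tau$ is $2\int_{\tau-1}^\tau w-2w(\tau-1)$, which vanishes by \eqref{eq:mean}. So $\bar w$ does not depend on $\tau$. The function $q$ in \eqref{eq:rep} vanishes on $[0,\tau-1]$, and
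\[
2\int_{\tau-1}^\tau q=\bar w,\qquad \int_{\tau-1}^\tau\|q\|\le2\int_{\tau-1}^\tau\|w\|.
\]
Lemma~\ref{lem:renewal} therefore gives
\begin{equation}\label{eq:decay}
\|w(s)-\bar w\|\le Ce^{-\gamma(\tau-s)}\int_{\tau-1}^\tau\|w\|,\qquad 0\le s\le\tau-1.
\end{equation}

The right side involves the gradient at the far end of the trajectory, which we now control. Let $k\ge1$ and $0\le t<T-k-4$. Apply \eqref{eq:decay} with $\tau=t+k+2$, and then Lemma~\ref{lem:growth}:
\[
\max_{t\le s\le t+2}\|w(s)-\bar w\|\le Ce^{-\gamma k}M(t+k)\le Cke^{-(\gamma-3/2)k}M(t).
\]
Fix an absolute $k$ so large that the right side is at most $M(t)/4$. Then $M(t)\le\sqrt2\,(\|\bar w\|+M(t)/4)$, so $M(t)\le3\|\bar w\|$.

Assume $N\ge k+5$. We use this bound at $t=T-k-5$, and apply \eqref{eq:decay} again with $\tau=t+2$. Since $k$ is absolute,
\[
\|w(s)-\bar w\|\le Ce^{-\gamma(T-s)}\|\bar w\|,\qquad 0\le s\le T-k-4.
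\]
Choose $N$ so that also $Ce^{-\gamma N}\le\frac12$. The case $s=0$ then gives $\|\bar w\|\le2\|w(0)\|$, and consequently
\begin{equation}\label{eq:velocity}
\|w(s)-w(0)\|\le Ce^{-\gamma(T-s)}\|w(0)\|,\qquad 0\le s\le T-k-4.
\end{equation}
By \eqref{eq:mean}, $H(\theta)g(\theta)=\dot w(0)=w(1)-w(0)$. So \eqref{eq:main} is the case $s=1$ of \eqref{eq:velocity}, and \eqref{eq:line} follows by integrating \eqref{eq:velocity}. Example~\ref{ex:ripple} shows optimality. If $T(\theta)=\infty$, letting $T\to\infty$ in \eqref{eq:line} gives $\phi_t(\theta)=\theta-tg(\theta)$ for all $t\ge0$.
\end{proof}

For losses defined on the whole parameter space, the theorem gives a complete classification.

\begin{corollary}\label{cor:affine}
Let $E:\R^n\to\R$ have a locally Lipschitz gradient, let $h>0$, and put
\[
Z_h=\{\theta:\ T(\theta)>h,\ \phi_h(\theta)=\theta-hg(\theta)\}.
\]
Then $Z_h=\R^n$ if and only if $E$ is affine. If $E$ is real analytic and not affine, then $Z_h$ has Lebesgue measure zero.
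\end{corollary}

\begin{proof}
Affine losses clearly have $Z_h=\R^n$. Conversely, if $Z_h=\R^n$, then every solution can always be continued for a further time $h$, so $T\equiv\infty$. By Theorem~\ref{thm:main}, $\nabla\|g\|^2=2Hg=0$ almost everywhere, so the locally Lipschitz function $\|g\|^2$ is constant. A differentiable function on $\R^n$ whose gradient has constant norm is affine (\cite{caffarelli}; see also \cite[Proposition 1.6]{le}).

Now suppose that $E$ is analytic and $Z_h$ has positive measure. Some connected component $V$ of the open set $\{T>h\}$ meets $Z_h$ in a set of positive measure. Since $\phi_h$ is analytic on $V$, we have $V\subset Z_h$. We claim that $V$ is closed. Let $x_j\in V$ converge to $x$. For $0\le t\le h$,
\[
\|\phi_t(x_j)-x_j\|^2\le h\int_0^h\|g(\phi_s(x_j))\|^2ds=h\big(E(x_j)-E(x_j-hg(x_j))\big),
\]
and the right side is bounded in $j$. By the Arzel\`a--Ascoli theorem, a subsequence of these trajectories converges to a GF solution on $[0,h]$ starting at $x$. So $T(x)>h$, and hence $x\in V$. Thus $V=\R^n$, and $E$ is affine.
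\end{proof}

The second statement applies, for instance, to any non-constant square or cross-entropy training loss of a network with tanh, softplus or GELU activations. There are no exceptional learning rates.

\section{Two learning rates detect corridors in finite time}

Example~\ref{ex:ripple} shows that one learning rate cannot force exactly straight lines in finite time. We now show that any second learning rate does, even if $E$ is only $C^1$. The result is an analogue of the periodicity theorem of Fine and Wilf \cite{fine} and of the local two-radii theorems of Berenstein and Gay \cite{berenstein} and Volchkov \cite{volchkov}. As in the two-radii theorems, the key point is that two transforms have no common nonzero root; in our setting this holds for every pair of learning rates. The case of integer steps on the whole line is elementary (Putnam Competition 2010, Problem A2).

\begin{theorem}\label{thm:two}
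Let $E\in C^1(U)$ and $0<a<b$, and suppose that $U$ is both $a$-exact and $b$-exact. Then every GF solution $\theta:[0,a+b]\to U$ has constant velocity. The time $a+b$ cannot be decreased, even for smooth losses in dimension one.
\end{theorem}

\begin{proof}
Put $L=a+b$. Let $y(s)$ be one coordinate of $\dot\theta(L-s)$ for $s\in[0,L]$, and let $y=0$ elsewhere. For $h\in\{a,b\}$, let $\mu_h=\delta_0-h^{-1}\mathbf 1_{[0,h]}$. Exactness says that $\mu_h*y=0$ on $[h,L]$. Hence $\mu_h*y=p_h+r_h$, with bounded functions $p_h$ supported in $[0,h]$ and $r_h$ supported in $[L,\infty)$. Convolutions commute, so
\[
\mu_b*p_a-\mu_a*p_b=\mu_a*r_b-\mu_b*r_a.
\]
The left side is supported in $[0,L]$ and the right side in $[L,\infty)$, so both vanish almost everywhere. Taking Laplace transforms gives
\[
\hat\mu_b\hat p_a=\hat\mu_a\hat p_b,\qquad \hat\mu_h(z)=1-\frac{1-e^{-hz}}{hz}.
\]

Both $\hat\mu_a$ and $\hat\mu_b$ have a simple zero at $0$. Suppose they had a common zero $z\ne0$, and put $x=-\re z$. The real function
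\[
s\mapsto|e^{-sz}|^2-|1-sz|^2=e^{2sx}-1-2sx-s^2|z|^2
\]
would vanish at $a$, at $b$, and to second order at $0$. For $x=0$ this is plainly false. For $x\ne0$ it contradicts Rolle's theorem, because the third derivative has no zero.

It follows that $G=z\hat p_a/\hat\mu_a=z\hat p_b/\hat\mu_b$ is entire. An entire quotient of entire functions of exponential type is again of exponential type \cite[Chapter I]{levin}. On the imaginary axis, $\hat p_a$ is bounded and $\hat\mu_a\to1$ at infinity, so $G=O(|z|)$. As $z\to-\infty$, we have $\hat p_a=O(e^{a|z|})$ and $|\hat\mu_a|\sim e^{a|z|}/(a|z|)$, so $G=O(|z|^2)$. As $z\to+\infty$, we have $G=o(z)$. By the Phragm\'en--Lindel\"of principle in each quadrant, $G$ is a polynomial. By the last estimate, it is a constant $c$.

This means that $p_a=\mu_a*(c\mathbf 1_{[0,\infty)})$, so $\mu_a*(y-c\mathbf 1_{[0,\infty)})=0$ almost everywhere on $[0,L]$. Thus $|y(s)-c|\le a^{-1}\int_0^s|y-c|$ there, and Gr\"onwall's inequality gives $y=c$. Optimality is proved in Appendix~\ref{app:two}.
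\end{proof}

Taking $a$ and $b$ arbitrarily small recovers the converse of Dherin and Rosca on every region, now for $C^1$ losses.

\section{Approximate agreement gives approximate corridors}

Dherin and Rosca \cite{dherin} suggest that the regions relevant to neural networks are those where $Hg$ is small. A natural measure of this over one step is
\[
\Omega_h(\theta)=\max_{0\le t\le h}\Big\|\int_0^tH(\theta(s))g(\theta(s))\,ds\Big\|=\max_{0\le t\le h}\|g(\theta(t))-g(\theta)\|.
\]
The drift $\|\phi_h(\theta)-\theta+hg(\theta)\|$ is at most $h\,\Omega_h(\theta)$. The next theorem is a converse under a lower bound on the Hessian. Since $\gamma>2$, it covers all convex $C^2$ losses at all learning rates, as well as the classical range $h\|H\|\le2$ for non-convex losses.

\begin{theorem}\label{thm:approx}
For $0\le\kappa<\gamma$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Let $E\in C^2(U)$, and let $\theta:[0,T]\to U$ be a GF solution with $T\ge2h$ along which $hH\succeq-\kappa I$. If
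\[
\|\theta(t+h)-\theta(t)+hg(\theta(t))\|\le\epsilon h\|g(\theta(t))\|\qquad\text{for }0\le t\le T-h,
\]
then
\[
\Omega_h(\theta(0))\le C_\kappa\big(\epsilon+e^{-\gamma T/h}\big)\|g(\theta(0))\|.
\]
No such constant exists for $\kappa\ge\gamma$.
\end{theorem}

\begin{proof}
Take $h=1$. From $\dot w=-Hw$ we get
\begin{equation}\label{eq:kappa}
\|w(t)\|\le e^{\kappa(t-s)}\|w(s)\|,\qquad s\le t.
\end{equation}
This settles the case $\epsilon>1$, so let $\epsilon\le1$. Put $\tau=\min(T,2+1/\epsilon)$, with $\tau=T$ if $\epsilon=0$. Then $\tau\ge2$, $\epsilon\tau\le3$ and $e^{-\gamma\tau}\le\epsilon+e^{-\gamma T}$. By hypothesis, the function $q$ in \eqref{eq:rep} satisfies $\|q\|\le\epsilon\|w\|$ on $[0,\tau-1]$. Write $\rho=2+(\rho-2)$, and subtract \eqref{eq:rep} at $0$ from \eqref{eq:rep} at $t\in[0,1]$. Using \eqref{eq:kappa} and $\kappa<\gamma$, we obtain
\begin{align}
\|w(t)-w(0)\|&\le4\max_{[0,1]}\|q\|+C\int_0^\tau e^{-\gamma s}\|q(s)\|\,ds\notag\\
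&\le C_\kappa\epsilon\|w(0)\|+Ce^{-\gamma\tau}\max_{[\tau-1,\tau]}\|w\|.\label{eq:approx}
\end{align}
The same estimate started at an integer time $j\le\tau-2$, together with \eqref{eq:kappa}, gives
\[
\|w(j+1)\|\le\big(1+C_\kappa\epsilon+Ce^{-(\gamma-\kappa)(\tau-j)}\big)\|w(j)\|.
\]
Since $\epsilon\tau\le3$, the product of these factors is bounded in terms of $\kappa$. Using \eqref{eq:kappa} for the remaining times, we get $\max_{[0,\tau]}\|w\|\le C_\kappa\|w(0)\|$. Inserting this in \eqref{eq:approx} proves the bound.

For the last statement, let $z=z_1-\delta$ with $0\le\delta<\gamma$. Consider the embedded arc $\theta(t)=e^{zt}$, $-1\le t\le T+1$, in $\C=\R^2$, with unit normal $\nu=i\dot\theta/|\dot\theta|$. On a tubular neighborhood, define
\[
E(\theta(t)+s\nu(t))=-\int_0^t|\dot\theta|^2+\tfrac12Bs^2.
\]
Along the arc $g=-\dot\theta$, so the arc solves the GF and $H\dot\theta=-z\dot\theta$. In the frame $(\dot\theta/|\dot\theta|,\nu)$, therefore,
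\[
H=\begin{pmatrix}-\re z&-\im z\\-\im z&B\end{pmatrix}.
\]
Its smallest eigenvalue tends to $-\gamma+\delta$ as $B\to\infty$. So for $\delta>0$ and large $B$, the hypotheses hold with $\kappa=\gamma$ and $\epsilon=|e^z-1-z|/|z|$. As $\delta\to0$ and $T\to\infty$, we have $\epsilon+e^{-\gamma T}\to0$, whereas $\Omega_1/\|g\|\ge|e^z-1|\to|z_1|$.
\end{proof}

With $\delta=0$, this construction gives arbitrarily long spiral GF trajectories along which GD is exact. Hence the open set in Theorem~\ref{thm:main} cannot be replaced by a single trajectory.

\section{Conclusion}

Agreement between GD and the GF at one learning rate already determines the geometry of a region. It forces $Hg$ to vanish if the flow stays in the region, and otherwise to be exponentially small in the exit time, at the optimal rate $\gamma$. A second learning rate removes the remaining error in finite time, and the same number $\gamma$ is the curvature threshold for stability. We have not computed the constants $C$ and $N$ of Theorem~\ref{thm:main}, and we do not know whether that theorem holds for losses that are only $C^1$. It would also be interesting to find single-rate converses for momentum and for higher-order Runge--Kutta methods.

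\appendix

\section{The renewal density converges at rate $\gamma>2$}\label{app:renewal}

The material in this appendix is standard for delay and renewal equations; see \cite{bellman}.

\subsection{The roots of $e^z=1+z$}

A nonzero root exists. Otherwise Hadamard's factorization would give $e^z-1-z=z^2e^{\alpha z+\beta}$, which fails as $z\to-\infty$. Nonzero roots are simple, since the derivative $e^z-1$ equals $z$ at a root. Each half-plane $\re z\le c$ contains finitely many roots, since $|1+z|=e^{\re z}$. So the minimum defining $\gamma$ is attained.

Let $z=x+iy$ be a nonzero root, so that $\int_0^1e^{sz}ds=1$. Taking real parts shows that $x>0$. Since $e^x>1+x$, we have $y\ne0$, and we may assume $y>0$. Taking imaginary parts then shows that $y>\pi$. Both $e^x\cos y=1+x$ and $e^x\sin y=y$ are positive, so $y\in2\pi j+(0,\pi/2)$ for some $j\ge1$. In particular $e^x>2\pi$, and $x>1.8$. If $x\le2$, then $\tan y=y/(1+x)>1$, so $y>9\pi/4>7$. But then $e^{2x}=(1+x)^2+y^2>56>e^4$, a contradiction. Hence $\gamma>2$.

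\subsection{Proof of Lemma~\ref{lem:renewal}}

Since $0\le u^{*j}(s)\le s^{j-1}/(j-1)!$ for $s\ge0$, the series defining $\rho$ converges locally uniformly, and $\rho-u$ is continuous. We have $q=(I-K)w$ for the Volterra operator $Kw(t)=\int_t^\tau u(s-t)w(s)\,ds$. The operator $K^j$ has kernel $u^{*j}(s-t)$, so \eqref{eq:rep} is the Neumann series for $(I-K)^{-1}$.

Let $\hat u(z)=(1-e^{-z})/z$. For $\re z>0$, the Laplace transform of $\rho-u$ is $\hat u^2/(1-\hat u)$. This function is meromorphic on $\C$. It has a simple pole with residue $2$ at $0$, and its other poles are simple and lie at the negatives of the nonzero roots above. In each vertical strip it is $O(|z|^{-2})$ as $|\im z|\to\infty$. Choose $\delta>0$ so that no root has real part in $(\gamma,\gamma+\delta]$, and move the inversion integral from $\re z=1$ to $\re z=-\gamma-\delta$. The pole at $0$ contributes $2$. The finitely many poles on $\re z=-\gamma$ contribute $O(e^{-\gamma s})$, and the remaining integral is $O(e^{-(\gamma+\delta)s})$. Since $u$ is bounded with compact support, $|\rho(s)-2|\le Ce^{-\gamma s}$. \qed

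\section{Two learning rates do not suffice before time $a+b$}\label{app:two}

Let $T<a+b$. We construct a smooth loss on $U=(0,T)$ that is $a$-exact and $b$-exact, and whose GF has a solution on $(0,T)$ with non-constant velocity. It is enough to treat $T>b$.

Let $R$ be the rotation by $a$ of the circle $[0,a+b)$, so that $R(t)=t+a$ for $t<b$ and $R(t)=t-b$ otherwise. Choose $t_0$ in the arc $\Gamma=(T,a+b)$ whose orbit $t_j=R^j(t_0)$ avoids $0$ and $T$; only countably many choices are excluded. Every orbit of a rotation is recurrent, so there is a first $m\ge1$ with $t_m\in\Gamma$. Since $t_1=t_0-b<a$, we have $m\ge2$. The points $t_1,\dots,t_{m-1}$ are distinct and lie in $(0,T)$. Choose $\delta>0$ so small that the intervals $I_j=(t_j-\delta,t_j+\delta)$ have the following properties: $I_1,\dots,I_{m-1}$ are disjoint subsets of $(0,T)$, both $I_0$ and $I_m$ lie in $\Gamma$, and $R$ translates $I_j$ onto $I_{j+1}$ for $0\le j<m$.

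Along the path $t_1,\dots,t_{m-1}$, let $\alpha_j$ count the steps $+a$ before $t_j$, and let $\beta_j$ count the steps $-b$ after $t_j$. Take a nonzero $\varphi\in C_c^\infty(-\delta,\delta)$, and set
\[
\xi(t_j+s)=(1+aD)^{\alpha_j}(1+bD)^{\beta_j}\varphi(s),\qquad |s|<\delta,\quad 1\le j\le m-1,
\]
with $\xi=0$ elsewhere. This function is smooth and compactly supported. It is nonzero, because $1+hD$ is injective on compactly supported smooth functions.

If two points of $(0,T)$ differ by $a$ or by $b$, then one is the image of the other under $R$. So either neither lies in $I_1\cup\dots\cup I_{m-1}$, or they are corresponding points of consecutive intervals $I_j$ and $I_{j+1}$ with $1\le j\le m-2$. In both cases the definition of $\xi$ gives
\[
\xi(t+h)=\xi(t)+h\dot\xi(t)\qquad\text{whenever }h\in\{a,b\}\text{ and }t,\,t+h\in(0,T).
\]
For small $\eta>0$, the curve $\theta(t)=t+\eta\xi(t)$ is a diffeomorphism of $(0,T)$ that satisfies the same two equations. The loss defined by $E'(\theta(t))=-\dot\theta(t)$ has the required properties. \qed

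\end{document}
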